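\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\sign}{sign}

\title{Fitting Any Dataset in General Position with\\ $3N/(2d)+3$ ReLU Units in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a shallow ReLU network amounts to choosing an activation pattern, which is a vertex of a zonotope, and then solving a convex problem.
Matena and Raffel showed how to choose, in polynomial time, a vertex that fits any $N$ examples in general position in $\R^d$ with $2\lceil N/(d+1)\rceil$ hidden units.
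This is twice what parameter counting demands.
We give a vertex selection procedure that uses fewer than $3N/(2d)+3$ units, which lowers the overparameterization factor from $2$ to $3/2$ in high dimension.
The bound holds for every $d\ge2$, every $N>d+1$ and every dataset in general position, and the running time is polynomial in both $N$ and $d$.
The vertex is computed from the inputs alone, and its activation region contains an exact fit for every vector of real labels.
When binary labels only have to be matched in sign, we show that fewer than $N/d+2$ units suffice.
\end{abstract}

\section{Introduction}

Neural networks are routinely trained until they fit their training data, and they usually have many more parameters than this seems to require.
How much of the surplus is needed for a fit to exist, and to be found efficiently, is a basic question about their optimization.

A network with one hidden ReLU layer is the simplest setting in which to ask it.
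Minimizing its training loss is NP-hard in general \citep{goel,froese}, and the exact algorithm of \citet{arora} enumerates exponentially many activation patterns.
Extra width makes the problem tractable.
For $N$ examples in general position in $\R^d$ with real labels, \citet{bubeck} construct an exact fit with $4\lceil N/d\rceil$ hidden units.
\Citet{matena} identify activation patterns with the vertices of a zonotope, and they select in polynomial time a vertex that needs only $2\lceil N/(d+1)\rceil$ units.
Parameter counting gives the lower bound $N/(d+1)$.

The factor of two between these bounds has a specific cause.
Both constructions use pairs of units that are active on the same examples.
On the data, only the difference of the two weight vectors matters, so half of the parameters have no effect on the predictions.
No construction of this kind can improve on the bound of \citet{matena}.

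Here we put some of the idle parameters to work.
We place the hyperplane shared by a pair so that it passes through $d$ examples.
The pair can then move its prediction at each of these examples by any amount, but only in one direction, and we cannot choose the directions individually.
We therefore hold each such example on the hyperplanes of successive pairs until two of them move it in opposite directions.
A majority argument shows that about three pairs per example are enough on average, for every dataset.
As a result, a pair fits about $4d/3$ examples instead of $d+1$.

The contributions are the following.
\begin{itemize}
\item We select, without looking at the labels, a vertex with fewer than $\frac{3N}{2d}+3$ units at which every real labeling of a dataset in general position can be fit exactly (Theorem~\ref{thm:main}). The coefficient of $N$ is smaller than that of \citet{matena} for every $d\ge4$.
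\item We compute the vertex and the weights deterministically in time polynomial in $N$ and $d$. For rational data the number of bit operations is polynomial as well.
\item We use the same geometric tools to classify any binary labeling with fewer than $\frac Nd+2$ units (Theorem~\ref{thm:binary}).
\end{itemize}

\section{Exact Fitting with ReLU Networks}\label{sec:setup}

Let $\phi(t)=\max\{t,0\}$.
For $x\in\R^d$ put $\bar x=(x,1)$.
We identify a weight vector $w\in\R^{d+1}$ with the affine function $w(x)=w^T\bar x$.
Our networks have $m=2n$ hidden units, and the second layer is fixed to $(1,-1,\dots,1,-1)$.
If $W$ has rows $u_1,v_1,\dots,u_n,v_n\in\R^{d+1}$, the network computes
\begin{equation}\label{eq:net}
f_W(x)=\sum_{k=1}^n f_k(x),\qquad f_k(x)=\phi(u_k(x))-\phi(v_k(x)).
\end{equation}

A dataset consists of a set $\X\subset\R^d$ of $N$ inputs and a label $y(x)\in\R$ for each $x\in\X$.
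The network \emph{fits} the dataset if $f_W=y$ on $\X$, in which case $W$ is a global minimizer of the squared loss.
We assume throughout that $d\ge2$ and $N>d+1$.
We also assume that $\X$ is in \emph{general position}, meaning that any $d+1$ of the vectors $\bar x$ are linearly independent.
This is used in two ways.
\begin{itemize}
\item[(G1)] An affine function can be given arbitrary values on any set of at most $d+1$ inputs.
\item[(G2)] A nonzero affine function vanishes on at most $d$ inputs.
\end{itemize}

The \emph{activation pattern} of $W$ is the matrix $A\in\{0,1\}^{m\times N}$ that records which units have positive preactivation on which inputs.
The \emph{activation region} of $A$ is the open polyhedral cone of weights that have pattern $A$ and no zero preactivation.
The predictions are linear in $W$ on each region.

By \emph{polynomial time} we mean a number of arithmetic operations and comparisons polynomial in $N$ and $d$.
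For rational data we further require a number of bit operations polynomial in the length of the input.

\section{Zonotope Formalism for Pairs of Units}\label{sec:zonotope}

Following \citet{matena}, let $\Z=\sum_{x\in\X}[0,\bar x]$ be the zonotope generated by the inputs.
The activation regions of one unit correspond to the vertices of $\Z$, and those of $m$ units to the vertices of $\Z^m$.
What a pair of units can fit depends on how its two vertices of $\Z$ are placed relative to each other.

\paragraph*{Two Units at One Vertex}
Units at the same vertex contribute no more dimensions than a single unit does.
The usual dimension count makes this precise.

\begin{proposition}\label{prop:count}
For all label vectors outside a finite union of proper subspaces of $\R^N$, the activation pattern of every network \eqref{eq:net} that fits the data has at least $\lceil N/(d+1)\rceil$ distinct rows.
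\end{proposition}
\begin{proof}
Suppose a pattern has $s$ distinct rows $\alpha_1,\dots,\alpha_s$.
Grouping units with equal rows shows that every network with this pattern agrees on $\X$ with $\sum_{j=1}^s\alpha_j(x)w_j(x)$ for some $w_j\in\R^{d+1}$.
These prediction vectors form a subspace of dimension at most $s(d+1)$, which is proper if $s<N/(d+1)$.
There are finitely many patterns.
\end{proof}

In particular, arbitrary labels require $m\ge N/(d+1)$.
If every row occurs at least twice, they require $m\ge2\lceil N/(d+1)\rceil$.
The bound of \citet{matena} is thus exactly optimal among vertices of that form.

\paragraph*{Two Units on One Facet}
Let $h$ be an affine function that vanishes on a set $P$ of exactly $d$ inputs.
It is the outer normal of a facet of $\Z$.
The $2^d$ vertices of this facet are the patterns that agree with the indicator of $\{h>0\}$ outside $P$.
We put the two units of a pair at vertices of such a facet, and we allow the vertices to differ.

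Let $Q$ be a set of $d$ inputs on which $h>0$, and let $b\neq0$ be an affine function that vanishes on $Q$.
Where $h>0$ both units are active, so the pair outputs $u-v$ and can take any values on $Q$.
Adding a large positive multiple of $b$ to $u-v$ preserves these values.
It also separates the two preactivations on $P$, where $b$ is nonzero by (G2).
At a point of $P$ with $b>0$, we can now let $u$ take any positive value while $v$ stays negative.
Where $b<0$ the roles are exchanged.
Hence the pair can simultaneously output
\begin{itemize}
\item arbitrary values on $Q$,
\item at each $x\in P$, either zero or an arbitrary value with the sign of $b(x)$,
\item zero at every input with $h<0$.
\end{itemize}
Lemma~\ref{lem:pair} gives the formal statement.
The signs on $P$ are dictated by $Q$, except that we may reverse all of them at once by replacing $b$ with $-b$.

\section{ReLU Optimization}

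\subsection{Polynomial Time Vertex Selection}\label{sec:selection}

We remove examples from the outside of the dataset inward, and we spend one pair of units per round.
At the start of round $k$ there is a set $Y_k$ of remaining examples and a subset $T_k$ of \emph{pending} examples.
The pending examples lie on the hyperplane of the previous pair, so that pair can move their predictions in the direction $\sign b_{k-1}$.
They also span a face of the convex hull of $Y_k$.

Because they span a face, we can rotate a supporting hyperplane around them until it passes through $d$ examples and cuts off $d$ others.
We call this step \textsc{Rotate} (Lemma~\ref{lem:rotate}).
It first enlarges $T_k$ to a face $R_k$ with $d-1$ examples and then turns the hyperplane about $R_k$.
Let $h_k$ define the resulting hyperplane, let $P_k\supseteq T_k$ be the examples on it, and let $Q_k\subseteq Y_k$ be those cut off.

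Next we take an affine function $b_k$ that vanishes on $Q_k$.
We choose its sign so that it disagrees with $b_{k-1}$ on at least half of $T_k$.
The examples where the signs disagree form the set $S_k$ of \emph{settled} examples.
Pairs $k-1$ and $k$ move their predictions in opposite directions, so together these pairs can match any label.
We remove $Q_k$ and $S_k$, and the rest of $P_k$ is pending in the next round.
When at most $d+1$ examples remain, one last pair fits them all.

\begin{algorithm}[t]
\caption{Vertex Selection}\label{alg:select}
\begin{algorithmic}
\STATE {\bfseries Input:} inputs $\X\subset\R^d$ in general position
\STATE $Y_1\gets\X$, \ $T_1\gets\emptyset$, \ $k\gets1$
\WHILE{$|Y_k|>d+1$}
  \STATE $(R_k,h_k)\gets\textsc{Rotate}\bigl(Y_k,T_k,\min\{d,|Y_k|-d\}\bigr)$ \COMMENT{Lemma~\ref{lem:rotate}}
  \STATE $P_k\gets\{x\in\X: h_k(x)=0\}$, \ $Q_k\gets\{x\in Y_k:h_k(x)>0\}$
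  \STATE $b_k\gets$ an affine function whose zero set in $\X$ is $Q_k$ \COMMENT{Lemma~\ref{lem:generic}}
  \IF{$k=1$}
    \STATE $S_1\gets\emptyset$, \ $T_2\gets R_1$
  \ELSE
    \STATE negate $b_k$ if necessary, so that $b_{k-1}b_k<0$ on at least half of $T_k$
    \STATE $S_k\gets\{x\in T_k:b_{k-1}(x)b_k(x)<0\}$, \ $T_{k+1}\gets P_k\setminus S_k$
  \ENDIF
  \STATE $Y_{k+1}\gets Y_k\setminus(Q_k\cup S_k)$, \ $k\gets k+1$
\ENDWHILE
\STATE $n\gets k$, \ $Q_n\gets Y_n$, \ $h_n\gets$ the constant $1$, \ $b_n\gets0$
\STATE $P_n,\,S_n,\,S_{n+1},\,Y_{n+1}\gets\emptyset$
\STATE {\bfseries return} the activation pattern \eqref{eq:pattern} for $n$ pairs
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:select} gives the details.
The vertex it returns is described by
\begin{equation}\label{eq:pattern}
\begin{aligned}
u_k\text{ is active at }x&\iff h_k(x)>0\ \text{ or }\ \bigl(x\in S_k\cup S_{k+1}\text{ and }b_k(x)>0\bigr),\\
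v_k\text{ is active at }x&\iff h_k(x)>0\ \text{ or }\ \bigl(x\in S_k\cup S_{k+1}\text{ and }b_k(x)<0\bigr).
\end{aligned}
\end{equation}
We sketch the analysis below and give it in full in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $\X\subset\R^d$ consist of $N>d+1$ inputs in general position.
Algorithm~\ref{alg:select} runs in polynomial time and returns a vertex $A$ of $\Z^m$ with
\[
m\;\le\;2\left\lfloor\frac{3(N-2)}{4d}+\frac32\right\rfloor\;<\;\frac{3N}{2d}+3 .
\]
For every choice of real labels, the activation region of $A$ contains weights $W$ for which the network \eqref{eq:net} fits the dataset exactly.
Such weights can be computed in polynomial time.
\end{theorem}
\begin{proof}[Proof sketch]
After the first two rounds we have $|T_k|=d-|S_{k-1}|$, so the choice of sign gives $|S_{k-1}|+2|S_k|\ge d$.
A round therefore settles about $d/3$ or more examples on average, in addition to the $d$ examples of $Q_k$.

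The weights are found in the reverse order $k=n,\dots,1$.
Pair $k$ cancels the current error on $Q_k$.
On $S_k$ it deliberately overshoots, which leaves an error of the sign that pair $k-1$ is able to cancel.
On $S_{k+1}$ it cancels the error left in this way by pair $k+1$.
It is inactive on every example that has already been finished.
\end{proof}

Relative to the lower bound $N/(d+1)$, the leading term corresponds to an overparameterization factor of $\frac32(1+\frac1d)$.
For $d\ge4$, Theorem~\ref{thm:main} uses strictly fewer units than \citet{matena} whenever $N\ge 6d(d+1)/(d-3)$.
In high dimension this asks only for about $6d$ examples.
With $N=60000$ and $d=784$, for instance, the guarantee drops from $154$ units to $116$, against a lower bound of $77$.
We know of no published bound with a factor below $2$ that covers arbitrary real labels on all datasets in general position, even without a limit on running time.

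For $d\le3$ the theorem gives no improvement.
Like the earlier construction, it can also produce very large weights.
Their bit length is polynomial, but we make no claim about conditioning or generalization.

\subsection{Binary Classification}

For labels in $\{-1,1\}$, the cross-entropy loss can be driven to zero by scaling any network whose outputs have the correct signs.
This weaker requirement can be met with fewer units.
We remove only the smaller class, one facet of its convex hull at a time.
Each facet receives a pair that pushes its own examples toward their label and pushes every other example, if at all, toward the opposite label.
Examples of the larger class then need no units of their own.
Appendix~\ref{app:binary} contains the proof.

\begin{theorem}\label{thm:binary}
Let $\X$ be as in Theorem~\ref{thm:main}, let the labels lie in $\{-1,1\}$, and let $N_0\le N/2$ be the size of the smaller class.
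In polynomial time one can find a network \eqref{eq:net} with $2\lceil N_0/d\rceil<N/d+2$ hidden units and an output bias $\beta\in\{-1,1\}$ such that $y(x)(f_W(x)+\beta)\ge1$ for all $x\in\X$.
\end{theorem}

\section{Related Work}

The closest work is that of \citet{matena}.
From it we take the zonotope formalism and the strategy of fitting groups of examples in an order that protects the finished ones.
We also take the device of adding a large multiple of a separating affine function to both units of a pair.
The case $U=\emptyset$ of our Lemma~\ref{lem:pair} is essentially their two-unit lemma, which is closely related to the derivative neuron of \citet{bubeck}.
What we add is the use of examples on the pair's hyperplane, together with the procedure that holds them there until they can be moved in both directions.

Passing hyperplanes through $d$ examples goes back to \citet{baum}, who fits binary labels with $\lceil N/d\rceil$ threshold units.
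Theorem~\ref{thm:binary} follows him in treating only the smaller class.
Replacing each of his slabs by a hat function would cost $3\lceil N_0/d\rceil$ ReLUs.
\Citet{yun} fit one-hot labels from $C$ classes exactly with $4N/d+4C$ ReLUs.
The idea that a unit can do extra work on examples in its transition region appears, for sigmoids, in \citet{sontag}.
Rotating a supporting hyperplane about a face is the gift-wrapping step of \citet{chand}.

For generic inputs and a broad class of activations, \citet{madden} show that an even number $m\ge2N/d$ of units suffices, building on \citet{zhang}.
Their factor of two also comes from duplicating the units.
\Citet{karhadkar} show that most activation patterns have a Jacobian of full rank once the number of parameters reaches $N$, subject to a logarithmic lower bound on the width.
That count includes infeasible patterns, and full rank alone does not place an exact fit inside the activation region.
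Known convergence guarantees for gradient descent, such as those of \citet{du} and \citet{oymak}, require much wider networks.
Deep networks can memorize with fewer parameters when the inputs are separated and the labels are discrete \citep{vardi,yang}.

\section{Conclusion}

We showed that fewer than $3N/(2d)+3$ hidden units suffice to fit any dataset in general position in polynomial time, with a fixed second layer and an activation pattern that does not depend on the labels.
The gain comes from letting the two units of a pair occupy different vertices of one facet of the zonotope.

A gap to the lower bound $N/(d+1)$ remains, and we do not claim that $3/2$ is optimal.
Our procedure keeps each settled example on about three hyperplanes, whereas matching the parameter count in high dimension would allow only one.
We leave open whether an algorithm polynomial in both $N$ and $d$ can approach a factor of $1$.

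\clearpage
\appendix

\section{Geometric Background}\label{app:background}

\subsection{Affine Functions with Prescribed Zeros}

For $R\subseteq\X$ with $|R|\le d$, let $E_R$ be the space of affine functions that vanish on $R$.
It has dimension $d+1-|R|\ge1$.

\begin{lemma}\label{lem:generic}
Let $e_0,\dots,e_s$ be a basis of $E_R$.
Suppose we are given at most $N^2$ linear forms on $E_R$, none of them identically zero.
Then for some integer $1\le\lambda\le dN^2+1$, none of the forms vanishes at $e=\sum_{i=0}^s\lambda^ie_i$.
In particular, we can find an affine function whose zero set in $\X$ is exactly $R$.
\end{lemma}
\begin{proof}
Each form, evaluated at $e$, is a nonzero polynomial in $\lambda$ of degree at most $s\le d$.
Together these polynomials have at most $dN^2$ roots.
For the last claim, use the forms $e\mapsto e(x)$ for $x\in\X\setminus R$.
They are nonzero on $E_R$ by (G1).
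\end{proof}

\subsection{Rotating a Hyperplane}

Let $T\subseteq Y\subseteq\X$.
We say that $T$ is \emph{exposed} in $Y$ if some affine function $g$ is zero on $T$ and negative on $Y\setminus T$.
We call $g$ a \emph{witness}.
The empty set is exposed, with the constant $-1$ as its witness.
The algorithm stores a witness along with each exposed set.

\begin{lemma}[$\textsc{Rotate}(Y,T,q)$]\label{lem:rotate}
Let $Y\subseteq\X$ with $|Y|>d$, and let $q$ be an integer with $0\le q\le|Y|-d$.
Let $T$ be exposed in $Y$ with $|T|\le d-1$.
From a witness for $T$ we can compute
\begin{enumerate}
\item a set $R\supseteq T$ of size $d-1$ that is exposed in $Y$, together with a witness;
\item an affine function $h$ that is positive at exactly $q$ points of $Y$, and whose zero set $P$ in $\X$ satisfies $|P|=d$ and $R\subset P\subseteq Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be any set exposed in $Y$ with $|R|\le d-1$, and let $g$ be its witness.
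For distinct $x,x'\in Y\setminus R$, consider the linear form $e\mapsto e(x)g(x')-e(x')g(x)$ on $E_R$.
Since $|R|+2\le d+1$, (G1) provides $e\in E_R$ with $e(x)=1$ and $e(x')=0$.
The form takes the value $g(x')\ne0$ there, so it is not identically zero.
Lemma~\ref{lem:generic} therefore gives $e\in E_R$ for which the ratios
\[
\rho(x)=e(x)/|g(x)|,\qquad x\in Y\setminus R,
\]
are pairwise distinct.
For a point $x^*\in Y\setminus R$, put
\begin{equation}\label{eq:update}
g'=e(x^*)\,g-g(x^*)\,e .
\end{equation}
Then $g'$ vanishes on $R$.
Because $g$ is negative on $Y\setminus R$, we also have
\[
g'(x)=|g(x^*)|\,|g(x)|\,\bigl(\rho(x)-\rho(x^*)\bigr)\qquad\text{for }x\in Y\setminus R.
\]

If $x^*$ has the largest ratio, then $g'$ is a witness for $R\cup\{x^*\}$.
Start from $R=T$ and repeat this step, with a new $e$ each time, until $|R|=d-1$.
This proves the first claim.

Now $|Y\setminus R|\ge q+1$.
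Perform the step once more, taking for $x^*$ the point with the $(q+1)$-th largest ratio, and set $h=g'$.
On $Y$, this function is positive at exactly $q$ points and zero exactly on $R\cup\{x^*\}$.
It is nonzero because $|Y|>d$.
By (G2) it has no further zeros in $\X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A Single Pair of Units}

\begin{lemma}\label{lem:pair}
Let $h$ be a nonzero affine function with zero set $P$ in $\X$, and let $U\subseteq P$.
Let $Q$ be a set of at most $d+1$ inputs on which $h>0$.
Let $b$ be an affine function that vanishes on $Q$.
Let $z:Q\cup U\to\R$ satisfy $z(x)b(x)>0$ for all $x\in U$.
Then there are $u,v\in\R^{d+1}$ such that:
\begin{enumerate}
\item[(a)] on $\X\setminus P$, both $u$ and $v$ are nonzero and have the sign of $h$;
\item[(b)] on $U$, we have $u>0>v$ where $b>0$, and $v>0>u$ where $b<0$;
\item[(c)] on $P\setminus U$, both $u$ and $v$ are negative;
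\item[(d)] $\phi(u(x))-\phi(v(x))=z(x)$ for all $x\in Q\cup U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $h$ and $b$ by positive factors, if necessary, so that their nonzero values on $\X$ have absolute value at least $1$.
By (G1) there is an affine function $c$ that equals $z$ on $Q$.
Put
\[
t=1+\max_{x\in U}\bigl(|c(x)|+|z(x)|\bigr),\qquad \delta=c+tb,
\]
where an empty maximum is $0$.
Then $\delta=z$ on $Q$.
On $U$, the functions $\delta$, $b$ and $z$ have the same sign, and $|\delta|>|z|$.

By (G2) we have $|P|\le d$.
So (G1) gives an affine function $a$ with
\[
a(x)=\begin{cases}
z(x) & \text{if }x\in U\text{ and }b(x)>0,\\
\delta(x)-z(x) & \text{if }x\in U\text{ and }b(x)<0,\\
-1-|\delta(x)| & \text{if }x\in P\setminus U.
\end{cases}
\]
Define
\[
M=1+\max_{x\in\X}\bigl(|a(x)|+|\delta(x)|\bigr),\qquad u=a+Mh,\qquad v=a-\delta+Mh .
\]

Outside $P$ the term $Mh$ determines the sign of both functions, which proves (a).
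In particular both units are active on $Q$, where the output is $u-v=\delta=z$.

On $P$ the term $Mh$ vanishes, and there are three cases.
At a point of $U$ with $b>0$, we have $u=z>0$ and $v=z-\delta<0$, so the output is $z$.
At a point of $U$ with $b<0$, we have $u=\delta-z<0$ and $v=-z>0$, so the output is again $z$.
At a point of $P\setminus U$, we have $u\le-1$ and $v=-1-|\delta|-\delta\le-1$.
This proves (b), (c) and (d).
\end{proof}

\subsection{The Number of Rounds}

\begin{lemma}\label{lem:rounds}
Algorithm~\ref{alg:select} is well defined, and it stops with $n\le\frac{3(N-2)}{4d}+\frac32$.
For $1\le k\le n$, the sets $S_k$ and $S_{k+1}$ are disjoint subsets of $P_k$, and $S_{k+1}\subseteq Y_{k+1}$.
\end{lemma}
\begin{proof}
The first round is executed because $N>d+1$, and Lemma~\ref{lem:rotate} applies to $T_1=\emptyset$.
We claim that whenever the algorithm reaches an index $k\ge2$,
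\begin{equation}\label{eq:invariant}
T_k\subseteq P_{k-1},\qquad T_k\text{ is exposed in }Y_k,\qquad 1\le|T_k|\le d-1 .
\end{equation}
For $k=2$, the set $T_2=R_1\subset P_1$ has $d-1\ge1$ elements and is disjoint from $Q_1$.
It therefore lies in $Y_2=Y_1\setminus Q_1$, and its witness in $Y_1$ is also a witness in $Y_2$.

Suppose \eqref{eq:invariant} holds for $k$ and the loop is entered.
Then Lemma~\ref{lem:rotate} applies and gives $T_k\subseteq P_k$.
Since $T_k\subseteq P_{k-1}\cap P_k$, this set is disjoint from $Q_{k-1}$ and from $Q_k$.
So $b_{k-1}b_k$ has no zero on $T_k$, and one of the two signs of $b_k$ gives $|S_k|\ge|T_k|/2$.
It follows that $1\le|S_k|\le d-1$.
Hence $T_{k+1}=P_k\setminus S_k$ also has between $1$ and $d-1$ elements.
On $Y_{k+1}$, the function $h_k$ is zero on $T_{k+1}$ and negative elsewhere, so it is a witness.
This proves \eqref{eq:invariant} for $k+1$.

Each pass through the loop removes a nonempty set $Q_k$, so the algorithm stops, with $n\ge2$.
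For $k<n$ we have $S_k\subseteq T_k\subseteq P_k$ and $S_{k+1}\subseteq T_{k+1}\subseteq(P_k\setminus S_k)\cap Y_{k+1}$.
For $k=n$ both $S_k$ and $S_{k+1}$ are empty.
This proves the last sentence of the lemma.

It remains to bound $n$.
Write $s_k=|S_k|$.
We claim that
\begin{equation}\label{eq:settled}
\sum_{k=1}^j s_k\ge\frac{(j-1)d}{3}\qquad\text{for }0\le j\le n-1.
\end{equation}
This is trivial for $j\le1$.
For $j\ge2$, we have $|T_2|=d-1$ and $|T_k|=d-s_{k-1}$ for $3\le k\le j$.
Therefore
\[
2s_2\ge d-1,\qquad s_{k-1}+2s_k\ge d\quad(3\le k\le j),\qquad s_j\ge1 .
\]
Adding these inequalities gives $3\sum_{k=2}^js_k\ge(j-1)d$, which is \eqref{eq:settled}.

If a pass through the loop has $|Q_k|<d$, then $|Q_k|=|Y_k|-d$.
In that case $|Y_{k+1}|\le d$ and the pass is the last one.
Hence $|Q_k|=d$ for all $k\le n-2$.
Also $|Y_{n-1}|\ge d+2$, because the loop was entered with index $n-1$.
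Using \eqref{eq:settled} with $j=n-2$, we obtain
\[
N=|Y_{n-1}|+\sum_{k=1}^{n-2}\bigl(|Q_k|+s_k\bigr)\ge d+2+(n-2)d+\frac{(n-3)d}{3}=2+\frac{(4n-6)d}{3}.
\]
Solving for $n$ gives the bound.
\end{proof}

Since $n$ is an integer and $m=2n$, this is the width stated in Theorem~\ref{thm:main}.

\subsection{Fitting the Labels}\label{app:fit}

Fix labels $y:\X\to\R$.
We construct the pairs in the order $k=n,n-1,\dots,1$.
Let
\[
r_k=y-\sum_{j=k}^nf_j
\]
be the residual on $\X$ after pair $k$ has been added, so that $r_{n+1}=y$.
We maintain the property
\begin{equation}\label{eq:induction}
r_k=0\ \text{ on }Y_k\setminus S_k,\qquad r_k\,b_{k-1}>0\ \text{ on }S_k .
\end{equation}
For $k=1$ the second condition is vacuous, since $S_1=\emptyset$.
For $k=n+1$ both conditions are vacuous, which starts the induction.

Let $1\le k\le n$, and suppose \eqref{eq:induction} holds for $k+1$.
The sets $Q_k$, $S_k$ and $S_{k+1}$ are pairwise disjoint, by Lemma~\ref{lem:rounds} and because $Q_k\cap P_k=\emptyset$.
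Define
\[
z(x)=\begin{cases}
r_{k+1}(x)&\text{if }x\in Q_k\cup S_{k+1},\\
\bigl(|r_{k+1}(x)|+1\bigr)\sign b_k(x)&\text{if }x\in S_k.
\end{cases}
\]
We have $zb_k>0$ on $S_k$ by construction, and on $S_{k+1}$ by the induction hypothesis.
Moreover $|Q_k|\le d+1$, and on $Q_k$ we have $h_k>0$ and $b_k=0$.
So Lemma~\ref{lem:pair} applies with $h=h_k$, $Q=Q_k$, $b=b_k$ and $U=S_k\cup S_{k+1}$.
This includes the case $k=n$, where $P_n=U=\emptyset$.
Let $u_k,v_k$ be the resulting weights, and consider $r_k=r_{k+1}-f_k$.
\begin{itemize}
\item On $Q_k\cup S_{k+1}$, part (d) gives $f_k=r_{k+1}$, so $r_k=0$.
\item A point of $Y_{k+1}\setminus S_{k+1}$ lies in $Y_k\setminus Q_k$, so $h_k\le0$ there.
It does not lie in $U$.
By (a) and (c), both units are inactive at this point.
Hence $r_k=r_{k+1}=0$ there, by the induction hypothesis.
\item On $S_k$, part (d) gives $r_k=r_{k+1}-(|r_{k+1}|+1)\sign b_k$.
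This is nonzero and has the sign of $-b_k$.
By the definition of $S_k$, that is the sign of $b_{k-1}$.
\end{itemize}
The first two cases cover $Q_k\cup Y_{k+1}=Y_k\setminus S_k$, so \eqref{eq:induction} holds for $k$.

For $k=1$ we have $Y_1\setminus S_1=\X$, and hence $f_W=y$ on $\X$.
By (a), (b) and (c), no preactivation is zero and the activation pattern is exactly \eqref{eq:pattern}.
That pattern therefore has a nonempty activation region, so it is a vertex of $\Z^{2n}$.
It was computed without the labels, and the labels were arbitrary.

\subsection{Running Time}\label{app:time}

There are at most $N$ rounds.
Each uses $O(d)$ applications of Lemma~\ref{lem:generic}, $O(d)$ sorts of at most $N$ numbers, and one application of Lemma~\ref{lem:pair}.
The number of arithmetic operations and comparisons is therefore polynomial in $N$ and $d$.

For rational data we must also bound the sizes of the numbers involved.
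Multiply all inputs by a common denominator, and likewise all labels, so that the data are integers.
Weights for the original data are recovered by rescaling, which does not change the activation pattern.
Call a vector or matrix \emph{short} if its bit length is bounded by a fixed polynomial in the length of the input.

Gaussian elimination runs in polynomial time on rational matrices \citep[Chapter~3]{schrijver}.
It provides a short integer basis of each space $E_R$.
For each set of at most $d+1$ inputs, it also provides a short rational matrix that maps prescribed values to an affine function taking those values.
These objects are computed directly from the inputs, so their sizes do not accumulate from one round to the next.
Thus every vector produced by Lemma~\ref{lem:generic}, including each $b_k$, is a short integer vector.

Every witness, and every $h_k$ with $k<n$, arises from the constant $-1$ by at most $Nd$ updates \eqref{eq:update}.
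Each update is a linear map of $g$ with short integer coefficients, so it adds only polynomially many bits.
Hence the witnesses and the $h_k$ are short integer vectors.
The nonzero values of $h_k$ and $b_k$ on $\X$ are integers, so Lemma~\ref{lem:pair} needs no rescaling.

Finally, consider step $k$ of Appendix~\ref{app:fit}.
It computes $z,c,t,\delta,a,M,u_k,v_k$ and $r_k$ from $r_{k+1}$ in a bounded number of stages.
Each stage either takes absolute values and maxima, or applies an affine map whose coefficients are short and independent of the labels.
So step $k$ adds only polynomially many bits to a common denominator of all the numbers, and only polynomially many bits to their magnitudes.
After $n\le N$ steps, all numbers still have polynomial length.
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

Exchanging the units of every pair and negating the bias negates the output.
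We may therefore assume that the smaller class has label $1$, and we take $\beta=-1$.
If that class is empty, the bias alone suffices.

Otherwise, let $Y$ start as the smaller class.
While $|Y|>d$, apply Lemma~\ref{lem:rotate} with $T=\emptyset$ and $q=0$, and remove the resulting set $P$ from $Y$.
When $|Y|\le d$, take $Y$ as the last set, and use Lemma~\ref{lem:generic} to find an affine function whose zero set in $\X$ is $Y$.
This partitions the class into sets $P_1,\dots,P_n$ with $n=\lceil N_0/d\rceil$.
It also gives affine functions $h_k$ such that $P_k$ is the zero set of $h_k$ in $\X$, and $h_k<0$ on $P_j$ for all $j>k$.
Scale them so that $|h_k|\ge1$ on $\X\setminus P_k$.

Define
\[
\psi_k(x)=\phi(h_k(x)+1)-\phi(2h_k(x)).
\]
This function equals $1$ on $P_k$.
It equals $0$ where $h_k\le-1$, and it equals $1-h_k\le0$ where $h_k\ge1$.
For $k=n,\dots,1$, set
\[
\gamma_k=2+\max_{x\in P_k}\sum_{j>k}\gamma_j|\psi_j(x)|.
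\]
Since $\gamma_k>0$, the function $f_W=\sum_k\gamma_k\psi_k$ has the form \eqref{eq:net}, with $u_k=\gamma_k(h_k+1)$ and $v_k=2\gamma_kh_k$.

An input with label $-1$ lies in no $P_k$.
Every $\psi_k$ is nonpositive there, so $f_W+\beta\le-1$.
An input $x$ with label $1$ lies in some $P_k$, and $\psi_j(x)=0$ for all $j<k$.
Hence
\[
f_W(x)+\beta=-1+\gamma_k+\sum_{j>k}\gamma_j\psi_j(x)\ge1 .
\]

The number of arithmetic operations is polynomial, as in Appendix~\ref{app:time}.
For integer data the $h_k$ are short integer vectors and need no scaling.
Each $\gamma_k$ is then an integer with at most polynomially many more bits than $\max_{j>k}\gamma_j$, so the number of bit operations is polynomial too. \qed

\end{document}
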